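# Mixup May Be Over-Parameterized Far Below $n^2$ Features: Tight Bounds for Analytic Feature Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixup turns $n$ training examples into $n^2$ synthetic ones. To explain why over-training with Mixup hurts, Liu, Wang, Guo and Mao (2023) use this count to treat a model with $d<n^2$ fixed features as under-parameterized, with an invertible feature covariance. We determine how far this premise holds for real-analytic features and inputs with a density on $\mathbb R^{d_0}$.

For each integer $q\ge1$ and $C_qd_0^{\,q}\le n\le c_qd_0^{\,q+1}$, the least number of features at which the covariance can be singular has order $n^{2-1/(q+1)}$. The exponent thus climbs through $3/2,\,5/3,\,7/4,\dots$. For midpoint mixing, the same order of features is necessary and sufficient to reach exactly zero Mixup loss on every labelling. Polynomial features give the upper bounds. Our main result is the lower bound, which holds for every analytic feature map.

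The construction also shows that the Marchenko–Pastur law can fail completely for Mixup features, and that over-training can erase all generalization with $O(n^{3/2})$ features.

## 1 Introduction

Mixup (Zhang et al., 2018) trains a model on convex combinations of pairs of examples and of their labels. Liu et al. (2023) found that prolonged Mixup training can degrade test performance, and attributed this to label noise in the synthetic data. Their analysis concerns least squares with $d$ fixed features and $m=n^2$ synthetic examples.

That analysis inverts the covariance $\frac1m\widetilde\Phi\widetilde\Phi^T$ of the synthetic features, and its risk bound contains the reciprocal of every eigenvalue. The justification offered is that $m>d$. The same count supports their suggestions that a model may be unable to memorize the synthetic labels, and that $d\ll m$ limits the effect of the noise. They observe that the columns of $\widetilde\Phi$ are dependent, and leave open whether a Marchenko–Pastur analysis survives this dependence.

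We ask how many features the $n^2$ synthetic examples are guaranteed to determine. For analytic features and inputs with a density, counting places the answer between $n$ and $n^2$. We show that it depends on the input dimension $d_0$ as follows, where $\ll$ hides a constant depending only on the row.

| Sample size | Least $d$ at which the covariance can be singular |
|---|---|
| $d_0\ll n\ll d_0^2$ | $\Theta(n^{3/2})$ |
| $d_0^2\ll n\ll d_0^3$ | $\Theta(n^{5/3})$ |
| $d_0^q\ll n\ll d_0^{q+1}$ | $\Theta_q(n^{2-1/(q+1)})$ |

The table holds for every fixed mixing coefficient $\lambda\in(0,1)$, and for any number of independent Beta coefficients per pair. At $\lambda=1/2$ it also gives the number of features needed to fit the synthetic labels exactly for every labelling.

The upper bounds come from Hermite interpolation. The lower bound has to cover arbitrary analytic features, with no moment or independence assumptions on them. We show that if a new example adds few constraints, then all functions consistent with the earlier examples satisfy a common functional equation. After a controlled number of further examples, this equation reduces to a system of differential equations with a small solution space. The exponents in the table arise from counting the leading terms of that system.

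## 2 Related Work

**Theory of Mixup.** The closest work is Liu et al. (2023), whose regression model we adopt. Carratino et al. (2022) show that Mixup does not change affine least squares. Chidambaram et al. (2022) study minimizers of the Mixup loss over unrestricted classifiers. Chidambaram et al. (2023) and Zou et al. (2023) prove benefits for feature learning, the former for midpoint mixing. We know of no earlier determination of the thresholds studied here.

**Random Matrices with Dependence.** Bryson et al. (2021) prove the Marchenko–Pastur law for independent columns whose entries are products of independent variables. Liu et al. suggest adapting such techniques to Mixup. Section 6 shows that the law fails under Mixup for exactly these features. Morisset et al. (2026) obtain the asymptotic risk of feature regression under augmentations that act on one example at a time, with $d=O(n)$.

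**Interpolation at General Points.** The rigidity of a low-degree polynomial along the line through two multiple zeros is classical. It appears in work on the theorem of Alexander and Hirschowitz (1995), and Woodruff and Yekhanin (2007) use Hermite interpolation on lines for private information retrieval. Our construction combines it with a theorem of Nenashev (2017), since generalized by Blomenhofer and Casarotti (2023).

For the lower bound, the idea that many local dependencies should force small dimension comes from Sylvester–Gallai theorems for subspaces (Dvir and Hu, 2016). The proof uses three classical devices, each proved below in the form needed. They are the leading-derivative argument of Riquier and Janet, the approximation of a monomial scheme by distinct points (Hartshorne, 1966), and a shadow bound of Macaulay and Kruskal–Katona type.

## 3 Preliminaries

Let $\mathcal X\subseteq\mathbb R^{d_0}$ be open and convex. The inputs $X_1,\dots,X_n$ are i.i.d. with a Lebesgue density on $\mathcal X$, and the labels $Y_1,\dots,Y_n$ are real. For fixed $\lambda\in(0,1)$, Mixup produces the $m=n^2$ examples
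$$
\widetilde X_{ij}=\lambda X_i+(1-\lambda)X_j,\qquad \widetilde Y_{ij}=\lambda Y_i+(1-\lambda)Y_j,\qquad 1\le i,j\le n .
$$
The pairs with $i=j$ are the original examples.

An *analytic feature map* is a map $\phi:\mathcal X\to\mathbb R^d$, fixed before sampling, whose coordinates are real-analytic and linearly independent. Frozen networks of any depth with tanh, sigmoid, softplus or GELU activations have analytic coordinates. Write $V=\{\theta^T\phi:\theta\in\mathbb R^d\}$, and let $\widetilde\Phi\in\mathbb R^{d\times m}$ have columns $\phi(\widetilde X_{ij})$. The Mixup loss is
$$
\hat R_{\widetilde S}(\theta)=\frac1{2m}\sum_{i,j}\big(\theta^T\phi(\widetilde X_{ij})-\widetilde Y_{ij}\big)^2 .
$$

**Definition 3.1.** $D_{\rm sing}$ is the least $d$ for which some analytic feature map makes $\widetilde\Phi\widetilde\Phi^T$ singular with positive probability. $D_{\rm fit}$ is the least $d$ for which some analytic feature map, with positive probability, attains zero Mixup loss for every label vector.

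A nonzero analytic function on a connected open set vanishes only on a null set (Mityagin, 2020). Applying this to minors gives the following standard fact.

**Lemma 3.1.** *A matrix whose entries are analytic on a connected open set has its maximal rank almost everywhere. In particular, a given row lies in the span of given other rows either almost everywhere or almost nowhere.*

By this lemma, the original examples alone give full rank when $d\le n$. Hence $n<D_{\rm sing}\le n^2+1$.

## 4 Memorization with Few Features

For an integer $q\ge1$, let
$$
H_q(\lambda)=\frac{\int_0^\lambda t^q(1-t)^q\,dt}{\int_0^1t^q(1-t)^q\,dt}.
$$

**Theorem 4.1.** *Let $1\le r\le d_0$, $d=\binom{r+2q+1}{2q+1}$ and $p=\binom{r+q}{q}$. Let $\phi$ be a basis of the polynomials of degree at most $2q+1$ in the first $r$ coordinates.*

*(i) For any $n$ inputs, the vectors $\phi(\lambda X_i+(1-\lambda)X_j)$, over all $i,j$ and all $\lambda\in[0,1]$, span a space of dimension at most $np$.*

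*(ii) If $n\le d/p-p$, then almost surely, for every label vector, some $g\in V$ satisfies*
$$
g(\lambda X_i+(1-\lambda)X_j)=H_q(\lambda)Y_i+(1-H_q(\lambda))Y_j\qquad\text{for all }i,j,\lambda. \tag{1}
$$
*In particular, $g$ has zero Mixup loss at $\lambda=1/2$.*

**Remark 4.1.** For $q=1$ the condition in (ii) reads $6n\le r(r-1)$. So $(\sqrt6+o(1))n^{3/2}$ features suffice when $d_0$ is at least the required $r$.

Liu et al. illustrate under-parameterization with a model of fewer than 30 million parameters on CIFAR10. At those sizes, $n=50{,}000$ and $d_0=3072$, we may take $r=549$, which gives $d=27{,}880{,}600$. The covariance is then singular on every training set of that size. For inputs with a density, the model almost surely fits all of the roughly $1.25$ billion distinct midpoints exactly, whatever the labels.

## 5 A Matching Lower Bound

### 5.1 No Analytic Feature Map Does Better

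**Theorem 5.1.** *Let $\phi$ be any analytic feature map and let $\lambda\in(0,1)$. Assume one of the following:*

*(a) $n\ge6(d_0+1)$ and $d\le\dfrac{n^2}{100(d_0+1)}$;*

*(b) for some integer $q\ge1$, $\ n\ge6\dbinom{d_0+q}{q}$ and $d\le\Big(\dfrac n{30q}\Big)^{2-\frac1{q+1}}$.*

*Then almost surely $\widetilde\Phi\widetilde\Phi^T$ is invertible and, simultaneously for all label vectors, every $g\in V$ with zero Mixup loss is an affine function.*

**Corollary 5.1.** *For each integer $q\ge1$ there are $c_q,C_q>0$ with the following property. If $C_qd_0^{\,q}\le n\le c_qd_0^{\,q+1}$, then for every input density and every $\lambda\in(0,1)$,*
$$
c_q\,n^{2-\frac1{q+1}}\le D_{\rm sing}\le C_q\,n^{2-\frac1{q+1}} .
$$
*The same bounds hold for $D_{\rm fit}$ when $\lambda=1/2$. For $\lambda\ne1/2$,*
$$
c_q\,n^{2-\frac1{q+1}}\le D_{\rm fit}\le C_q\,n^{2-\frac1{q+2}}.
$$

**Remark 5.1.** Theorem 5.1 gives conditions under which the inverse used in Lemma 5.1 and Theorem 5.2 of Liu et al. exists. By (a), the count $n^2$ has the right order in fixed input dimension. The factor $1/d_0$ in (a) cannot be improved in general: for $n=\lfloor d_0(d_0-1)/6\rfloor$, cubic features give a singular covariance with $d=(6+o(1))n^2/d_0$.

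**Remark 5.2.** Suppose each pair receives its own independent Beta coefficient $\lambda_{ij}$. Both conclusions of Theorem 5.1 follow from the nonvanishing of minors that are analytic in the inputs and the $\lambda_{ij}$. These minors are not identically zero, as one sees by setting all $\lambda_{ij}=1/2$. So the theorem persists, and further draws only add constraints. Theorem 4.1(i) covers all coefficients at once. The bounds on $D_{\rm sing}$ therefore hold however many coefficients are drawn per pair.

### 5.2 Few New Constraints Force Few Solutions

For $g\in V$, the label noise that Mixup would induce if $g$ were the ground truth is
$$
Z_g(x,w)=\lambda g(x)+(1-\lambda)g(w)-g(\lambda x+(1-\lambda)w).
$$
For $\mathbf x=(x_1,\dots,x_s)\in\mathcal X^s$, define
$$
N(\mathbf x)=\{g\in V: Z_g(x_i,x_j)=0\text{ for all }i,j\},\qquad h(s)=\min_{\mathbf x\in\mathcal X^s}\dim N(\mathbf x).
$$
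By Lemma 3.1 the minimum is attained almost everywhere. The sequence $h$ is nonincreasing. It is bounded below by $h_\infty$, the dimension of the space of affine functions in $V$. Our goal is to prove $h(n)=h_\infty$.

Put $s_0=\lfloor\sqrt{2d}\rfloor$, and let $k_s=h(s)-h(s+1)$ be the number of constraints contributed by one more example.

**Lemma 5.1.** *Let $s\ge s_0$ and $k=k_s$. There are $\mathbf x\in\mathcal X^s$ with $\dim N(\mathbf x)=h(s)$, and analytic maps $v_g:\mathcal X\to\mathbb R^k$ depending linearly on $g\in N(\mathbf x)$, with the following properties.*

*(i) For every $w\in\mathcal X$, if $g\in N(\mathbf x,w)$ then $v_g(w)=0$.*

*(ii) Put $u_g=(g,v_g)$. There are open balls $\Omega,\Omega'\subseteq\mathcal X$ and analytic maps $\alpha,\beta:\Omega\times\Omega'\to\mathbb R^{k+1}$, with first coordinates $\lambda$ and $1-\lambda$ respectively, such that*
$$
g(\lambda x+(1-\lambda)w)=\alpha(x,w)\cdot u_g(x)+\beta(x,w)\cdot u_g(w) \tag{2}
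$$
*for all $g\in N(\mathbf x)$ and $(x,w)\in\Omega\times\Omega'$.*

The coefficients in (2) do not depend on $g$. Differentiating the identity will give differential equations indexed by the following sets.

A set $J\subseteq\mathbb N^{d_0}$ is a *down-set* if $\delta\le\nu\in J$ coordinatewise implies $\delta\in J$. For a finite nonempty down-set, let
$$
J^+=\{\nu\in\mathbb N^{d_0}:\ \nu-e_i\in J\text{ whenever }\nu_i>0\}.
$$
This is again a down-set. It consists of $J$ and the minimal elements of its complement. Let $b(K)$ be the largest value of $|J^+|$ over down-sets with $1\le|J|\le K$.

**Lemma 5.2.** *For every $s\ge s_0$, $\ h\big(s+3b(k_s+1)\big)=h_\infty$.*

**Lemma 5.3.** *For all integers $K,q\ge1$,*
$$
b(K)\le(d_0+1)K\qquad\text{and}\qquad b(K)\le\binom{d_0+q}q+qK^{1+1/q}.
$$

**Remark 5.3.** If every example adds at least $K$ constraints, the model is determined after about $d/K$ examples. If one example beyond $s_0$ adds fewer, Lemma 5.2 says that $3b(K)$ further examples suffice. Balancing $d/K$ against $K^{1+1/q}$ gives the exponent in Theorem 5.1(b).

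## 6 Further Investigation

**The Marchenko–Pastur Law Can Fail.** Take standard Gaussian inputs, put $\sigma^2=\lambda^2+(1-\lambda)^2$, and let
$$
\phi(x)=\sigma^{-3}(x_ax_bx_c)_{a<b<c},\qquad d=\tbinom{d_0}3 .
$$
Each column $\phi(\widetilde X_{ij})$ with $i\ne j$ is centered and has identity covariance. Let $d_0,n\to\infty$ with $d/m\to\gamma\in(0,\infty)$. For $m$ independent columns with this law, the spectrum of the sample covariance converges to the Marchenko–Pastur law of ratio $\gamma$ (Bryson et al., 2021).

For the Mixup columns, Theorem 4.1(i) bounds the rank by $n(d_0+1)$, and $n=O(d_0^{3/2})$. This proves the following.

**Corollary 6.1.** *In this setting, all but an $O(d_0^{-1/2})$ fraction of the eigenvalues of $\frac1m\widetilde\Phi\widetilde\Phi^T$ equal zero. The limiting spectral distribution is the point mass at zero, however small $\gamma$ is.*

**Over-Training Can Erase Generalization When $d\ll m$.** Let $r$ be the least positive integer with $r(r-1)\ge6n$. Let the inputs be uniform on $(-1,1)^{r+2}$, with noiseless labels given by $f(x)=x_{r+1}x_{r+2}$.

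Let $\psi$ be a basis of the polynomials of degree at most three in $x_1,\dots,x_r$, scaled so that $\|\psi\|\le1$ on the cube. Set $\phi=(f,\psi/n)$, so that $d/m=O(n^{-1/2})$. The population risk $R(\theta)=\mathbb E(\theta^T\phi(X)-f(X))^2$ satisfies $R(0)=1/9$.

**Proposition 6.1.** *In this model, run gradient flow with unit learning rate from $\theta_0=0$.*

*(i) On the original data, $R(\theta_\infty)=O_P(n^{-2})$.*

*(ii) Under Mixup with $\lambda=1/2$, $R(\theta_t)=O_P(n^{-1})$ at time $t=\sqrt n$.*

*(iii) Under Mixup with $\lambda=1/2$ and for all large $n$, almost surely the training loss tends to zero and $R(\theta_\infty)\ge1/9$.*

The test risk thus falls almost to zero and then returns to at least its initial value, although the model has far fewer parameters than synthetic examples.

## 7 Concluding Remarks

For analytic feature models with $d_0^q\ll n\ll d_0^{q+1}$, the synthetic examples of Mixup are guaranteed to determine order $n^{2-1/(q+1)}$ parameters, and no more. This is a worst case over feature maps, and a particular map may remain nonsingular well beyond it.

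The lower bound concerns exact rank and exact fitting. It does not bound the smallest eigenvalue or exclude approximate fitting with fewer features. It also does not cover ReLU features or features learned from the sample. We have not determined the order of $D_{\rm fit}$ for $\lambda\neq1/2$, or the shape of the transitions at $n\asymp d_0^q$.

## A Omitted Definitions and Proofs

Let $S_j$ be the space of complex forms of degree $j$ in $T_0,\dots,T_r$. The following result is used only for Theorem 4.1(ii).

**Lemma A.1** (Nenashev, 2017, Theorem 1, applied to powers of linear forms). *Let $a,b\ge1$ and $n\le\dim S_{a+b}/\dim S_b-\dim S_b$. For generic linear forms $\ell_1,\dots,\ell_n$, the space $\sum_i\ell_i^aS_b$ has dimension $n\dim S_b$.*

### A.1 Proof of Theorem 4.1

(i) Require all derivatives of $g\in V$ of order at most $q$ to vanish at every $X_i$. These are $np$ linear conditions. Under them, the polynomial $\lambda\mapsto g(\lambda X_i+(1-\lambda)X_j)$ has degree at most $2q+1$ and zeros of multiplicity $q+1$ at both $0$ and $1$. It therefore vanishes identically. So the orthogonal complement of the span in (i) has dimension at least $d-np$.

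(ii) We may discard all but the first $r$ coordinates. Apply Lemma A.1 with $a=q+1$ and $b=q$, noting that $\dim S_{2q+1}=d$ and $\dim S_q=p$. Directness of the sum $\sum_i\ell_i^{q+1}S_q$ is a nonempty Zariski-open condition, unchanged by rescaling each $\ell_i$. It therefore holds almost surely for $\ell_i=T_0+\sum_{j=1}^rX_{i,j}T_j$.

Write $g(x)=G(1,x)$, where $G(\xi_0,\dots,\xi_r)$ is a form of degree $2q+1$. Letting $T_j$ act as $\partial/\partial\xi_j$ identifies the real forms in $S_{2q+1}$ with the dual of $V$. For real $P\in S_q$, the form $\ell_i^{q+1}P$ acts by
$$
G\longmapsto(q+1)!\,\big(P(\partial)G\big)(1,X_i).
$$
Directness thus lets us prescribe the order-$q$ derivatives of $G$ at all the points $(1,X_i)$ independently.

Choose them so that the order-$q$ derivatives of $G-Y_i\xi_0^{2q+1}$ vanish at $(1,X_i)$. By Euler's identity, the lower-order derivatives vanish there too. Hence $g(X_i)=Y_i$, and the derivatives of $g$ of orders $1,\dots,q$ vanish at $X_i$.

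Both sides of (1) are now polynomials in $\lambda$ of degree at most $2q+1$, with the same derivatives of orders $0,\dots,q$ at $0$ and at $1$. So they agree. Finally, $H_q(1/2)=1/2$ by symmetry. ∎

### A.2 Proof of Lemma 5.1

Write $Z(x,w)$ for the linear functional $g\mapsto Z_g(x,w)$ on $V$.

For $i\ne j$, let $E_{ij}\subseteq\mathcal X^{s+2}$ be the set of tuples for which $Z(x_i,x_j)$ lies in the span of the $Z(x_{i'},x_{j'})$ with $\{i',j'\}\ne\{i,j\}$. Since $\binom{s+2}2>d$, the functionals $Z(x_i,x_j)$ with $i<j$ are always linearly dependent. So the sets $E_{ij}$ cover $\mathcal X^{s+2}$.

By Lemma 3.1, each of these sets is null or has null complement. They are images of one another under permutations of the points. Hence $E_{s+1,s+2}$ has null complement.

By Fubini's theorem we can fix $\mathbf x\in\mathcal X^s$ such that:

- $N:=N(\mathbf x)$ has dimension $h(s)$;
- $\dim N(\mathbf x,x)=h(s+1)$ for almost every $x$;
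- $(\mathbf x,x,w)\in E_{s+1,s+2}$ for almost every $(x,w)$.

Let $U(x)\subseteq N^*$ be spanned by the restrictions to $N$ of the $2s$ functionals $Z(x,x_i)$ and $Z(x_i,x)$. Their common kernel is $N(\mathbf x,x)$, so $\dim U(x)=k$ almost everywhere.

Choose $k$ of these functionals that are independent at one such $x$. By Lemma 3.1 they form a basis of $U(x)$ for almost every $x$. Let $v_g(x)$ be the vector of their values on $g$. Then (i) holds by construction.

The functionals $Z(x_i,x_j)$ with $i,j\le s$ vanish on $N$. The third property above therefore gives
$$
Z(x,w)|_N\in U(x)+U(w)\qquad\text{for almost every }(x,w).
$$
Among the $2k$ coordinate functionals of $g\mapsto(v_g(x),v_g(w))$, choose a subfamily that is a basis of their span almost everywhere. One of its maximal minors is nonzero throughout some product of balls $\Omega\times\Omega'$. There, Cramer's rule gives analytic $\alpha',\beta'$ with
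$$
Z_g(x,w)=\alpha'(x,w)\cdot v_g(x)+\beta'(x,w)\cdot v_g(w)\qquad(g\in N).
$$
This holds almost everywhere on $\Omega\times\Omega'$, and hence everywhere by continuity. When $k=0$ the right side is zero. Taking $\alpha=(\lambda,-\alpha')$ and $\beta=(1-\lambda,-\beta')$ proves (2). ∎

### A.3 Proof of Lemma 5.2

*Step 1: $h$ decreases strictly until it reaches $h_\infty$.* Suppose $s\ge s_0$ and $k_s=0$. Then (2) says that $Z_g=0$ on $\Omega\times\Omega'$ for every $g\in N(\mathbf x)$. Differentiating once in $x$ and once in $w$ shows that $\nabla^2g$ vanishes on an open set. So $g$ is affine, and $h(s)=h_\infty$. Consequently,
$$
h(s+j)=h_\infty\qquad\text{whenever }s\ge s_0\text{ and }j\ge h(s). \tag{3}
$$

Now fix $s\ge s_0$, take the objects of Lemma 5.1, and write $N=N(\mathbf x)$.

*Step 2: relations among the derivatives of $\alpha$.* Let $\mathbb F$ be the field of fractions of the analytic functions on $\Omega\times\Omega'$. Let $\prec$ be the graded lexicographic order on $\mathbb N^{d_0}$. Define
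$$
J=\big\{\nu:\ \partial_w^\nu\alpha\notin\operatorname{span}_{\mathbb F}\{\partial_w^\delta\alpha:\delta\prec\nu\}\big\}.
$$
The vectors indexed by $J$ are independent in $\mathbb F^{k+1}$, so $|J|\le k+1$. Also $0\in J$, since $\alpha\ne0$.

If $\nu\notin J$, differentiating the corresponding relation in $w_i$ expresses $\partial_w^{\nu+e_i}\alpha$ through derivatives with indices $\prec\nu+e_i$. Thus $\nu+e_i\notin J$, and $J$ is a down-set.

By induction along $\prec$, each $\nu\in J^+\setminus J$ has a relation
$$
\partial_w^\nu\alpha=\sum_{\delta\in J,\ \delta\prec\nu}c_{\nu\delta}\,\partial_w^\delta\alpha,\qquad c_{\nu\delta}\in\mathbb F. \tag{4}
$$
Choose $(x_0,w_0)\in\Omega\times\Omega'$ at which none of the finitely many denominators vanishes. Put $z_0=\lambda x_0+(1-\lambda)w_0$.

*Step 3: a small solution space.* Let
$$
N'=\{g\in N:\ \partial^\nu v_g(w_0)=0\text{ for all }\nu\in J^+\}.
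$$
We claim that $\dim N'\le|J^+|+|J|$. It suffices to show that $g\in N'$ is zero whenever
$$
\partial^\nu g(w_0)=0\quad(\nu\in J^+)\qquad\text{and}\qquad\partial^\delta g(z_0)=0\quad(\delta\in J).
$$

For such $g$ we have $\partial^\nu u_g(w_0)=0$ for all $\nu\in J^+$. Apply $\partial_w^\nu$ to (2) at $w=w_0$, with $\nu\in J^+$. Because $J^+$ is a down-set, Leibniz's rule shows that the term containing $\beta$ contributes zero. We obtain
$$
(1-\lambda)^{|\nu|}(\partial^\nu g)(\lambda x+(1-\lambda)w_0)=\partial_w^\nu\alpha(x,w_0)\cdot u_g(x)\qquad(x\in\Omega,\ \nu\in J^+).
$$
Combine this with (4) and substitute $z=\lambda x+(1-\lambda)w_0$. Near $z_0$,
$$
\partial^\nu g(z)=\sum_{\delta\in J,\ \delta\prec\nu}\tilde c_{\nu\delta}(z)\,\partial^\delta g(z)\qquad(\nu\in J^+\setminus J), \tag{5}
$$
with analytic coefficients $\tilde c_{\nu\delta}$.

We show that $\partial^\tau g(z_0)=0$ for every $\tau$, by induction along $\prec$. For $\tau\in J$ this is assumed. Otherwise $\tau=\nu+\rho$ for some $\nu\in J^+\setminus J$ and $\rho\in\mathbb N^{d_0}$. Apply $\partial^\rho$ to (5). The right side involves only derivatives $\partial^{\delta+\rho'}g$ with $\delta\prec\nu$ and $\rho'\le\rho$. All their indices precede $\tau$, so they vanish at $z_0$.

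Since $g$ is analytic on the connected set $\mathcal X$, it follows that $g=0$. This proves the claim.

*Step 4: replacing derivatives by examples.* For small $\varepsilon>0$, append to $\mathbf x$ the $|J^+|$ points $w_0+\varepsilon\nu$, $\nu\in J^+$. Call the resulting tuple $\mathbf x_\varepsilon$. Define a linear map on $N$ by
$$
L_\varepsilon g=\big(\varepsilon^{-|\nu|}\Delta_\varepsilon^\nu v_g(w_0)\big)_{\nu\in J^+},
$$
where $\Delta^\nu_\varepsilon$ is the mixed forward difference of order $\nu$ and step $\varepsilon$.

This difference uses only the values $v_g(w_0+\varepsilon\delta)$ with $\delta\le\nu$, and each such $\delta$ lies in $J^+$. So Lemma 5.1(i) gives $N(\mathbf x_\varepsilon)\subseteq\ker L_\varepsilon$.

As $\varepsilon\to0$, the maps $L_\varepsilon$ converge to a map with kernel $N'$. Rank is lower semicontinuous, so for small $\varepsilon$,
$$
h(s+|J^+|)\le\dim N(\mathbf x_\varepsilon)\le\dim N'\le2|J^+| .
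$$
Now (3) gives $h(s+3|J^+|)=h_\infty$. Since $|J^+|\le b(k_s+1)$, the lemma follows. ∎

### A.4 Proof of Lemma 5.3

Let $J$ be a down-set with $1\le|J|\le K$. Every nonzero element of $J^+$ has the form $\delta+e_i$ with $\delta\in J$. Hence $|J^+|\le1+d_0K\le(d_0+1)K$.

For the second bound, at most $\binom{d_0+q}q$ elements of $J^+$ have degree at most $q$. Let $F$ consist of the others, and put $t=\lfloor(q!K)^{1/q}\rfloor$. Since $t\le qK^{1/q}$, it suffices to prove $|F|\le tK$.

Suppose not. While some $\delta\in J$ has between $1$ and $t$ neighbours $\delta+e_i$ in $F$, delete those neighbours from $F$. Each $\delta$ is used at most once, so a nonempty set $F'$ remains. If $\nu\in F'$ and $\nu_i>0$, then $\nu-e_i\in J$. Hence at least $t+1$ indices $j$ satisfy $\nu-e_i+e_j\in F'$.

Write some element of $F'$ as $\rho+e_{i_0}+e_{i_1}+\dots+e_{i_q}$ with $\rho\in\mathbb N^{d_0}$. Replacing $e_{i_1},\dots,e_{i_q}$ one at a time produces at least $(t+1)^q$ sequences $(j_1,\dots,j_q)$ with
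$$
\rho+e_{i_0}+e_{j_1}+\dots+e_{j_q}\in F'.
$$
For each of them, $\rho+e_{j_1}+\dots+e_{j_q}\in J$. An element of $J$ arises from at most $q!$ sequences. Thus $(t+1)^q\le q!K$, which contradicts the choice of $t$. ∎

### A.5 Proof of Theorem 5.1

Let $K\ge1$ be an integer. The decrements $k_s$ sum to at most $d$. So some $s$ with $s_0\le s\le s_0+\lfloor d/K\rfloor$ has $k_s+1\le K$. By Lemma 5.2,
$$
h(n)=h_\infty\qquad\text{whenever}\qquad n\ge\sqrt{2d}+\frac dK+3b(K). \tag{6}
$$

Under (a), take $K=\lceil\sqrt{d/(d_0+1)}\rceil$. By Lemma 5.3, the required sample size in (6) is at most
$$
5\sqrt{d(d_0+1)}+3(d_0+1)\le\frac n2+\frac n2 .
$$

Under (b), put $L=d^{(q+1)/(2q+1)}$, so that $L\le n/(30q)$. Take $K=\lceil d/L\rceil\le2d/L$. Then $K^{1+1/q}\le4L$, and the required sample size is at most
$$
(\sqrt2+1+12q)L+3\binom{d_0+q}q\le15qL+\frac n2\le n .
$$

In either case, $N(X_1,\dots,X_n)$ almost surely consists of the affine functions in $V$. Suppose $g\in V$ has zero Mixup loss for some labels. The pairs with $i=j$ give $g(X_i)=Y_i$. The other pairs then give $g\in N(X_1,\dots,X_n)$, so $g$ is affine.

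Finally, suppose $\theta^T\widetilde\Phi=0$. Then $g=\theta^T\phi$ has zero Mixup loss for the zero labels, so it is affine and vanishes at every $X_i$. Since $n\ge d_0+1$, the inputs almost surely span $\mathbb R^{d_0}$ affinely. Thus $g=0$, and linear independence of the features gives $\theta=0$. ∎

### A.6 Proof of Corollary 5.1

We have $\binom{d_0+q}q\le(q+1)d_0^q$. So the sample-size condition in Theorem 5.1(b) holds once $C_q\ge6(q+1)$. Since $n>d_0+1$, some label vectors are not affine functions of the inputs. This proves all the lower bounds.

In Theorem 4.1,
$$
\frac dp\ge\frac{q!}{(2q+1)!}\,r^{q+1}\qquad\text{and}\qquad p\le(q+1)r^q .
$$
Hence $n\le d/p-p$ for $r=\lceil A_qn^{1/(q+1)}\rceil$, where $A_q$ is a sufficiently large constant. For small $c_q$ we have $r\le d_0$. Then $d=O_q(n^{2-1/(q+1)})$ and $np<d$. Part (i) of that theorem bounds $D_{\rm sing}$, and part (ii) bounds $D_{\rm fit}$ at $\lambda=1/2$.

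For $\lambda\ne1/2$, use the sum of the polynomial spaces just constructed for $q$ and for $q+1$, decreasing $c_q$ if necessary. Its dimension is $O_q(n^{2-1/(q+2)})$.

The polynomial $H_{q+1}-H_q$ has degree $2q+3$. It has zeros of multiplicity $q+1$ at $0$ and at $1$, and a zero at $1/2$, so it has no others. Therefore $cH_q(\lambda)+(1-c)H_{q+1}(\lambda)=\lambda$ for some real $c$. The same combination of the two functions given by (1) has zero Mixup loss. ∎

### A.7 Proof of Proposition 6.1

Write $\theta=(c,\omega)$, where $c$ is the coefficient of $f$. Since $f(X)$ is centered and independent of $\psi(X)$,
$$
R(\theta)=\frac{(c-1)^2}9+\frac{\mathbb E(\omega^T\psi(X))^2}{n^2}. \tag{7}
$$

(i) The flow converges to the interpolant of least norm. As $(1,0)$ interpolates, $\|\theta_\infty\|\le1$. Interpolation at $X_1$ gives $|c_\infty-1|\,|f(X_1)|\le1/n$. Now (7) gives the claim.

(ii) The mean squared residual starts at most $1$ and does not increase. Hence $\|\dot\omega_t\|\le1/n$ and $\|\omega_t\|\le t/n$. It follows that
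$$
\dot c_t=P-Qc_t+\zeta_t,\qquad|\zeta_t|\le t/n^2,
$$
where
$$
P=\frac1m\sum_{i,j}f(\widetilde X_{ij})\widetilde Y_{ij},\qquad Q=\frac1m\sum_{i,j}f(\widetilde X_{ij})^2 .
$$
For $i\ne j$, both summands have mean $1/36$. The summands are bounded, and those with disjoint index pairs are independent. So $P$ and $Q$ both equal $1/36+O_P(n^{-1/2})$.

At $t=\sqrt n$ we obtain
$$
c_t=\frac PQ\,(1-e^{-Qt})+O(t^2/n^2)=1+O_P(n^{-1/2}),
$$
and (7) gives the claim.

(iii) By Theorem 4.1(ii), the minimum of the Mixup loss is almost surely zero. The loss is a convex quadratic, so the flow converges to a minimizer $(c,\omega)$. At this point,
$$
cZ_f(X_i,X_j)+\tfrac1nZ_{\omega^T\psi}(X_i,X_j)=0\qquad(i<j). \tag{8}
$$

Condition on the first $r$ coordinates of all inputs. As $\omega$ varies, the vectors $(Z_{\omega^T\psi}(X_i,X_j))_{i<j}$ form a fixed subspace of dimension at most $d-1$. For large $n$ we have $d-1<\binom n2$, so some nonzero vector $(\tau_{ij})$ is orthogonal to this subspace.

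Let $A_i,B_i$ be the last two coordinates of $X_i$. Then
$$
\sum_{i<j}\tau_{ij}Z_f(X_i,X_j)=\frac14\sum_{i<j}\tau_{ij}(A_i-A_j)(B_i-B_j).
$$
The coefficient of $A_iB_j$ for $i<j$ is $-\tau_{ij}/4$. So this is a nonzero polynomial, and its value is almost surely nonzero. Pairing (8) with $(\tau_{ij})$ gives $c=0$. By (7), $R(\theta_\infty)\ge1/9$. ∎
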